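\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newcommand{\eps}{\epsilon}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tp}[2]{{#1}^{\otimes #2}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\coarse}{\textsf{Coarse}}
\newcommand{\refine}{\textsf{Refine}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\title{Instance-Optimal Learning of Discrete Distributions\\ from Untrusted Batches}
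\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the untrusted batch model of Qiao and Valiant. Each data source supplies $k$ samples from a domain of size $n$. The good sources sample from distributions within distance $\eta$ of a distribution $p$, and an $\eps$ fraction of the sources are adversarial. The best possible total variation error is $\Theta(\eta+\eps/\sqrt{k})$, but this worst-case bound says little about rare events, or about the law of a whole batch. We give a polynomial-time algorithm that is optimal for every distribution and every linear statistic at once. From $O(n/\eps^2)$ batches it computes a single distribution that estimates the average expectation, over the good sources, of every function $f:[n]\to[0,1]$ to within
\[
O\Big(\eps\sqrt{\Var_p(f)/k}+\eps/k+\sqrt{\eps}\,\eta\Big).
\]
It needs the distance bound $\eta$ to hold only in mean square. Under that assumption we prove a matching lower bound for each $p$ and $f$ throughout the nontrivial range $\eta\le\sqrt\eps$. For $\eta=0$ the algorithm learns the entire tensor $\tp{p}{k}$ to total variation error $O(\eps)$, a guarantee that Qiao and Valiant obtained with $(nk)^{O(k)}$ time and batches. The same method learns any product distribution over a finite alphabet to the optimal error $O(\eps)$ under additive contamination, with no balance assumption.
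\end{abstract}

\section{Introduction}

Suppose that a large number of devices each upload a short log of recent events, and that we want to know how often each kind of event occurs. No single log is long enough to answer the question, different devices behave somewhat differently, and a few belong to people who wish to mislead us. Moreover, the events we care about most, such as crashes or offensive suggestions, are rare. An error of one part in a thousand is harmless for an event that occurs half of the time. For an event that occurs once in ten thousand trials, the same error makes the estimate useless. We would like each frequency to be estimated as accurately as the data permit, without having to say in advance which frequencies matter.

Qiao and Valiant~\cite{QV18} proposed a model for this kind of federated data collection. There are $m$ batches of $k$ samples over a domain of size $n$. Each good batch is drawn i.i.d.\ from a distribution within total variation distance $\eta$ of a target $p$. An adversary sees the good batches and then supplies the remaining $\eps$ fraction. Their main theorem states that, for $\eps<1/900$, one can learn $p$ to total variation error $O(\eta+\eps/\sqrt k)$ from $O((n+k)/\eps^2)$ batches, in time exponential in $n$. They also proved that this error is optimal. Later work achieved polynomial time at the price of a factor $\sqrt{\log(1/\eps)}$~\cite{JO20a,CLM20b,KMM26}.

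These guarantees allow the same error on every event. In this work we determine the optimal error separately for each distribution and each statistic, and we give one efficient algorithm that attains all of these errors simultaneously. On rare events the term $\eps/\sqrt k$ falls to $\eps/k$. We also show that most of the term $\eta$ is the gap between $p$ and the average distribution of the good sources, and that this average can be learned more accurately than $p$.

\subsection{Summary of Results}

Let $\Delta$ denote total variation distance. For $f:[n]\to\real$, write $p(f)$ and $\Var_p(f)$ for its mean and variance under $p$, and let $\osc(f)=\max f-\min f$. Our results are stated in terms of
\[
\cE_p(f)\coloneqq \eps\sqrt{\frac{\Var_p(f)}{k}}+\Big(\frac{\eps}{k}+\sqrt{\eps}\,\eta\Big)\osc(f).
\]

\begin{theorem}\label{thm:main}
Let $p$ be a distribution on $[n]$, and let $\eps\in(0,0.49]$, $\eta\in[0,1]$, $\delta\in(0,1)$ and $k\ge1$. Consider $m\ge C_0(n+\ln(1/\delta))/\eps^2$ batches, where $C_0$ is a large absolute constant. The batches in an unknown set $G$, with $|G|\ge(1-\eps)m$, are independent, and batch $j\in G$ consists of $k$ i.i.d.\ draws from a distribution $p^{(j)}$, where
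\[
\frac1{|G|}\sum_{j\in G}\Delta(p^{(j)},p)^2\le\eta^2 .
\]
The other batches are arbitrary and may depend on those in $G$. Let $\bar p=\frac1{|G|}\sum_{j\in G}p^{(j)}$. There is a randomized algorithm that, given the batches and $\eps,\eta,\delta$, runs in time $\poly(n,k,m)$ and outputs a distribution $\hat p$ such that, with probability at least $1-\delta$,
\[
|\hat p(f)-\bar p(f)|\le C\,\cE_p(f)\qquad\text{simultaneously for all } f:[n]\to\real .
\]
Here $C$ is an absolute constant.
\end{theorem}

The next theorem shows that this bound is tight at each $p$ and for each $f$, however many batches are available. This is the sense in which we call the algorithm instance-optimal.

\begin{theorem}\label{thm:lb}
Fix any $p$, $f$ and $k$, and let $\eps\in(0,0.49]$, $0\le\eta\le\sqrt\eps$ and $m\ge1/\eps$. There is a distribution $q$, with $\cE_p(f)/2\le\cE_q(f)\le2\cE_p(f)$, for which the following holds. Every estimator of $\bar p(f)$ has error at least $\cE_p(f)/120$, with probability at least $2/5$, on some instance of the model of Theorem~\ref{thm:main} with $\bar p\in\{p,q\}$.\footnote{For $\eta>\sqrt\eps$, batches are of no help. The theorem, applied with $\sqrt\eps$ in place of $\eta$, gives the lower bound $\Omega(\eps\osc(f))$. The empirical distribution of the pooled samples attains it.}
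\end{theorem}

Taking the maximum over $f$ in a dual unit ball, we see that the same output $\hat p$ is locally minimax, up to a constant factor, in \emph{every} norm on $\real^n$. Some consequences for the original target $p$ follow.

\begin{corollary}\label{cor:losses}
With probability at least $1-\delta$, the output of Theorem~\ref{thm:main} satisfies:
\begin{enumerate}[(a)]
\item $|\hat p(S)-p(S)|=O\big(\eta+\eps\sqrt{p(S)/k}+\eps/k\big)$ for every $S\subseteq[n]$;
\item $\sum_i(\sqrt{\hat p_i}-\sqrt{p_i})^2=O(\eta+\eps/k)$;
\item $\Delta(\hat p,\bar p)=O(\sqrt\eps\,\eta+\eps/\sqrt k)$, and so $\Delta(\hat p,p)\le(1+O(\sqrt\eps))\eta+O(\eps/\sqrt k)$.
\end{enumerate}
\end{corollary}

Part (c) contains the main theorem of~\cite{QV18}, and its leading coefficient $1$ on $\eta$ matches their lower bound. The number of batches is optimal, since $\Omega((n+\ln(1/\delta))/\eps^2)$ clean batches are already needed for total variation error $O(\eps/\sqrt k)$ when $\eps$ is small.

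Parts (a) and (b) do not follow from an optimal total variation bound, and neither does the next theorem. Suppose that $\eta=0$ and $p_1=0$, and obtain $q$ from $p$ by moving mass $\eps/\sqrt k$ to element $1$. Then $q$ has optimal total variation error. Yet it misses (a) and (b) by a factor $\sqrt k$, and $\Delta(\tp qk,\tp pk)\ge1-e^{-\eps\sqrt k}$. Our estimate predicts the law of a whole batch.

\begin{theorem}\label{thm:tensor}
With probability at least $1-\delta$, the output of Theorem~\ref{thm:main} satisfies $\Delta(\tp{\hat p}k,\tp{\bar p}k)=O(\eps+k\sqrt\eps\,\eta)$. In particular, if $\eta=0$ then $\Delta(\tp{\hat p}k,\tp pk)=O(\eps)$.
\end{theorem}

The term $\eps/k$ has a simple explanation. An event of probability $\gamma\le1/k$ appears in about a $k\gamma$ fraction of the good batches. An adversary who wants an impossible event to look like this must plant it in that many batches, which forces $k\gamma=O(\eps)$.

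The algorithm works in a norm that encodes all the bounds $\cE_p(f)$. This norm depends on the unknown distribution, so the first stage is a filter that learns the norm up to a constant factor, together with a coarse estimate. The second stage gives a batch with count vector $x$ the weight $\exp(-(x-c)^\top A(x-c))$, where $c$ is the coarse estimate and $A$ is built greedily from solutions of semidefinite programs. These weights may remove a \emph{constant} fraction of the good mass, whereas a filter can afford to remove only $O(\eps)$. The bias this causes is large, but the weight is an explicit smooth function, so we can measure the bias on batches simulated from the current estimate and subtract it. Each such step halves the error until it reaches the optimal level. Smoothness also makes the first-order effects of heterogeneity cancel across the good sources, which gives the factor $\sqrt\eps$ in front of $\eta$.

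\medskip

The method does not require the $k$ draws in a batch to have the same distribution.

\begin{theorem}\label{thm:product}
Let $\pi$ be any product distribution on $[\ell]^k$, and let $\eps\in(0,0.49]$. Consider $m\ge C_0(k\ell+\ln(1/\delta))/\eps^2$ points, of which at least $(1-\eps)m$ are i.i.d.\ draws from $\pi$ and the rest are added afterwards by an adversary. In time $\poly(k,\ell,m)$ one can compute a product distribution $\hat\pi$ such that $\Delta(\hat\pi,\pi)=O(\eps)$ with probability at least $1-\delta$.
\end{theorem}

\subsection{Related Work}

Our results draw on three lines of work, which we describe in turn.

\paragraph{Learning from Untrusted Batches.}
Chen, Li and Moitra~\cite{CLM20a} obtained total variation error $O(\eta+\eps\sqrt{\log(1/\eps)/k})$ in quasi-polynomial time. Jain and Orlitsky~\cite{JO20a} obtained it in polynomial time, from the optimal number of batches, by combining filtering with a semidefinite relaxation. Structured distributions are treated in~\cite{CLM20a,CLM20b,JO20b,JO21}. Recently, Kamath, Majid, Moitra, Mouzakis and Ullman~\cite{KMM26} reached the same error with a sum-of-squares program, which they used to design private algorithms. In their model the adversary may \emph{replace} good batches, and they give a statistical query lower bound showing that the logarithm is then needed. We keep the model of~\cite{QV18}, in which the adversary only adds batches, and our proof uses this restriction. Aliakbarpour, Braverman, Liu and Yin~\cite{ABLY26} study Euclidean mean estimation from corrupted and heterogeneous batches with bounded covariance.

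The closest precedent for Theorem~\ref{thm:tensor} is the second algorithm of~\cite{QV18}. For $\eta=0$, its analysis gives $\Delta(\tp{\hat p}k,\tp pk)=O(\eps)$ with $(nk)^{O(k)}/\eps^2$ time and batches. Classical minimum distance estimators~\cite{Yat85,DL88,CGR16} also achieve error $O(\eps)$ in this case, by searching an exponentially large cover. We know of no earlier polynomial-time algorithm for untrusted batches with the guarantee of Theorem~\ref{thm:tensor} or of Corollary~\ref{cor:losses}(a) or (b).

\paragraph{Robust Statistics.}
Filtering is due to Diakonikolas, Kamath, Kane, Li, Moitra and Stewart~\cite{DKK16}, and was extended to non-Euclidean norms in~\cite{SCV18}. Our first stage is a filter of this kind, except that its norm changes with the current weights. Its analysis uses the minimax argument for finding a stable subset~\cite{DKP20}, and follows known treatments of contamination close to $1/2$~\cite{ZJS22}. As in~\cite{CLM20b}, we never round the semidefinite solution. The rate $\sqrt\eps\,\eta$ is the familiar one under a second moment assumption. The point here is to obtain it while the other terms stay linear in $\eps$.

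That additive contamination permits efficient estimation with error $O(\eps)$ was discovered for Gaussians in~\cite{DKK18}; see also~\cite{DKPP23}. Those algorithms filter and then search a low-dimensional subspace exhaustively. We take from them the observation that added points can only increase second moments, but we need no exhaustive search. Weights of Gaussian shape, with the bias corrected under the model, go back at least to~\cite{Win95,BHHJ98}. There the weight is a power of the model density. Ours is fitted to the contamination, which keeps the error independent of the dimension.

For binary product distributions, \cite{DKK16} achieves total variation error $O(\eps\sqrt{\log(1/\eps)})$ when the marginals are bounded away from $0$ and $1$, and $O(\sqrt{\eps\log(1/\eps)})$ in general. Those bounds allow replacement, which Theorem~\ref{thm:product} does not.

\paragraph{Total Variation Between Products.}
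The worst-case growth of total variation distance under tensor products is studied in~\cite{QV18,Kon25}. Avital, Kontorovich, Vershynin and Zou~\cite{AKVZ26} characterize the distance between any two product distributions up to universal constants. We need only an upper bound, in a dual form, and we prove it directly in Appendix~\ref{sec:tensor}.

\subsection{Future Directions and Discussion}

We have not tried to optimize the constants or the degree of the polynomial running time. Two further questions seem natural.

\paragraph{Uniformly Close Sources.}
The lower bound $\sqrt\eps\,\eta$ uses a few good sources at distance about $\eta/\sqrt\eps$ from $p$. If every good source is within $\eta$ of $p$, our upper bound still holds. It remains optimal for estimating $p(f)$, because all good sources could be shifted in the same direction. It may not be optimal for estimating $\bar p(f)$. Can an efficient algorithm replace $\sqrt\eps\,\eta$ by roughly $\eps\eta$ in this case?

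\paragraph{Unequal Batch Sizes.}
If the batches have at least $k$ samples each, we can keep the first $k$ and discard the rest. When the sizes vary widely this is wasteful, and it would be interesting to find the right analogue of $\cE_p(f)$.

\subsection{Organization of Paper}

Section~\ref{sec:bound} proves the lower bound, Theorem~\ref{thm:lb}. Section~\ref{sec:alg} presents the algorithm and proves Theorem~\ref{thm:main} and Corollary~\ref{cor:losses}. Section~\ref{sec:law} proves Theorems~\ref{thm:tensor} and~\ref{thm:product}. The appendices contain the supporting lemmas and the proofs of two claims.

\subsection{Notation}

The letter $C$ denotes absolute constants, whose value may change from line to line. We identify functions on $[n]$ with vectors, and $e_i$ is the $i$th basis vector, which is also the point mass at $i$. For a signed measure $P$ and a function $\psi$ with scalar, vector or matrix values, $P(\psi)$ is the integral of $\psi$. For a positive semidefinite matrix $M$ we write $|x|_M=\sqrt{x^\top Mx}$. Running times count arithmetic operations.

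We often use the inequality $|p(f)-q(f)|\le\Delta(p,q)\osc(f)$. Applied to $(f-p(f))^2$, it gives $\Var_q(f)\le\Var_p(f)+\Delta(p,q)\osc(f)^2$. Since $\eps\sqrt{(\eta+1/k)/k}\le\eps\eta/2+\eps/k$, it follows that
\begin{equation}\label{eq:switch}
\Delta(p,q)\le\eta+1/k\quad\Longrightarrow\quad \cE_q(f)\le2\cE_p(f)\ \text{ for all }f.
\end{equation}
In the setting of Theorem~\ref{thm:main}, convexity gives $\Delta(\bar p,p)\le\eta$. Thus $\cE_p$ and $\cE_{\bar p}$ agree up to a factor of $2$.

\section{Information Theoretic Lower Bound}\label{sec:bound}

We construct a pair of hard instances for each of the three terms of $\cE_p(f)$. The first two use the standard device of hiding two nearby distributions in a common mixture~\cite{CGR16,QV18}.

\begin{lemma}\label{lem:bound}
Under the assumptions of Theorem~\ref{thm:lb}, there is a distribution $q$ such that:
\begin{enumerate}
\item $|q(f)-p(f)|\ge\cE_p(f)/60$, and $\cE_p(f)/2\le\cE_q(f)\le2\cE_p(f)$.
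\item There are two random instances, one with $\bar p=p$ and one with $\bar p=q$, under which the laws of the $m$ batches are within total variation distance $1/5$.
\end{enumerate}
\end{lemma}

Any test between these instances errs with probability at least $2/5$ on one of them. An estimate with error less than $\cE_p(f)/120$ identifies the instance, so Theorem~\ref{thm:lb} follows.

\begin{proof}[Proof of Lemma~\ref{lem:bound}]
We may assume that $f$ is not constant. Let $\sigma^2=\Var_p(f)$ and $\alpha=\eps/10$, and choose $i_0$ with $|f(i_0)-p(f)|\ge\osc(f)/2$. We distinguish cases according to the largest of the three terms of $\cE_p(f)$. In each case $|q(f)-p(f)|$ will be at least $1/20$ of that term.

\paragraph{Case 1: $\eps\sigma/\sqrt k$ is largest.}
Then $\osc(f)\le\sigma\sqrt k$. Hence
\[
q_i=p_i\Big(1+\alpha\,\frac{f(i)-p(f)}{\sigma\sqrt k}\Big)
\]
defines a distribution with $p/2\le q\le2p$, and the variances of $f$ under $p$ and $q$ agree up to a factor of $2$. We have $q(f)-p(f)=\alpha\sigma/\sqrt k$ and $\chi^2(q\|p)=\alpha^2/k$. Therefore $\chi^2(\tp qk\|\tp pk)\le e^{\alpha^2}-1\le2\alpha^2$, and $\Delta(\tp pk,\tp qk)\le\alpha$.

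\paragraph{Case 2: $\eps\osc(f)/k$ is largest.}
Let $q=p+(\alpha/k)(e_{i_0}-p)$. Then $|q(f)-p(f)|\ge\alpha\osc(f)/(2k)$ and $\Delta(\tp pk,\tp qk)\le k\Delta(p,q)\le\alpha$. The comparison of $\cE_p$ and $\cE_q$ follows from~\eqref{eq:switch}.

In both of these cases, let $W$ be the entrywise maximum of $\tp pk$ and $\tp qk$, normalized to have mass $1$. The normalizing constant is at most $1+\alpha$, so
\[
W=(1-\alpha)\tp pk+\alpha N=(1-\alpha)\tp qk+\alpha N'
\]
for some distributions $N$ and $N'$. Mark each batch independently with probability $\alpha$, and erase all marks if there are more than $\eps m$. By Markov's inequality, erasure has probability at most $1/10$. In the first instance, the unmarked batches are good and come from $\tp pk$, and the marked ones come from $N$. The second instance uses $\tp qk$ and $N'$. In each instance the law of the data is within $1/10$ of $\tp Wm$.

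\paragraph{Case 3: $\sqrt\eps\,\eta\osc(f)$ is largest.}
Let $r=p+(\eta/\sqrt\eps)(e_{i_0}-p)$, which is a distribution since $\eta\le\sqrt\eps$. Draw $\lfloor\eps m\rfloor$ batches from $\tp rk$ and the rest from $\tp pk$. In the first instance the former are bad, so $\bar p=p$. In the second instance all batches are good. This is allowed, because their mean squared distance from $p$ is at most $\eps(\eta/\sqrt\eps)^2=\eta^2$. Their average is $q=p+\frac{\lfloor\eps m\rfloor}m(r-p)$. Since $\lfloor\eps m\rfloor\ge\eps m/2$, we get $|q(f)-p(f)|\ge\sqrt\eps\,\eta\osc(f)/4$. The data have the same law in both instances, and~\eqref{eq:switch} applies because $\Delta(p,q)\le\eta$.
\end{proof}

\section{An Efficient Instance-Optimal Algorithm}\label{sec:alg}

We represent batch $j$ by its count vector $X_j\in\real^n$, and let $Q$ be the empirical distribution of $X_1,\dots,X_m$. Every count vector lies in $\cS=\{\nu\in\real^n_{\ge0}:\sum_i\nu_i=k\}$. For $\nu\in\cS$, let $P_\nu$ be the law of the count vector of $k$ independent draws from $\nu/k$. Its mean is $\nu$. Put $\mu=k\bar p$ and $\mu^{(j)}=kp^{(j)}$.

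\paragraph{A local norm.}
Let $b=\min\{1,\sqrt\eps/(4k\eta)\}$, with $b=1$ if $\eta=0$. For $\nu\in\cS$ define
\begin{gather*}
\cM_\nu=\Big\{M\succeq0:\ M_{ii}\le b^2\text{ for all }i,\ \ \sum_i\nu_iM_{ii}\le1\Big\},\\
\cF_\nu=\{f\in\real^n:ff^\top\in\cM_\nu\},\qquad \|x\|_\nu=\max_{f\in\cF_\nu}\ip fx .
\end{gather*}
The set $\cM_\nu$ is compact and convex, and contains $0$. If $M\in\cM_\nu$, then every vector with entries $\pm\sqrt{M_{ii}}$ lies in $\cF_\nu$. Hence
\begin{equation}\label{eq:lattice}
|x|_M\le\sum_i|x_i|\sqrt{M_{ii}}\le\|x\|_\nu\le b\|x\|_1\qquad\text{for all }M\in\cM_\nu .
\end{equation}
In particular $\|x\|_\nu=\max_{M\in\cM_\nu}|x|_M$. Our goal is to find $\hat\mu\in\cS$ with $\|\hat\mu-\mu\|_\mu=O(\eps)$.

\paragraph{The good batches.}
Let $r_j=b\|\mu^{(j)}-\mu\|_1=2bk\Delta(p^{(j)},\bar p)$. The root mean square of $r_j$ over $G$ is at most $4bk\eta\le\sqrt\eps$. Let $I=\{j\in G:r_j\le10\}$. From now on we treat all batches outside $I$ as bad. By Markov's inequality,
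\[
|I|\ge(1-\eps/100)|G|\ge(1-1.01\eps)m\ge0.505m.
\]
The vectors $\mu^{(j)}-\mu$ sum to zero over $G$, and $\sum_{j\in G\setminus I}r_j\le\sum_{j\in G}r_j^2/10$. So~\eqref{eq:lattice} gives
\begin{equation}\label{eq:hetero}
\max_{j\in I}\|\mu^{(j)}-\mu\|_\mu\le10,\qquad
\frac1{|I|}\sum_{j\in I}\|\mu^{(j)}-\mu\|_\mu^2\le2\eps,\qquad
\Big\|\frac1{|I|}\sum_{j\in I}(\mu^{(j)}-\mu)\Big\|_\mu\le\eps .
\end{equation}
Let $\hat P$ be the empirical distribution of $(X_j)_{j\in I}$, and let $\bar P=\frac1{|I|}\sum_{j\in I}P_{\mu^{(j)}}$. We use only one property of the random sample. It is proved in Appendix~\ref{sec:technical}.

\begin{lemma}\label{lem:uniform}
Let $X_1,\dots,X_N$ be independent, finitely supported random vectors in $\real^n$. Let $\hat P$ be their empirical distribution and $\bar P$ the average of their laws. Suppose that $\xi\in(0,1/2]$ and $N\ge(n+\ln(1/\delta))/\xi^2$. With probability at least $1-\delta$, the following holds for all $A\succeq0$, all $c\in\real^n$ and all affine functions $h$. With $w(x)=\exp(-|x-c|_A^2)$ and $\kappa=1+\bar P(|x-c|_A^2)^{1/2}$,
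\[
|(\hat P-\bar P)(w)|\le C\kappa\xi
\qquad\text{and}\qquad
(\hat P-\bar P)(wh^2)\ge-C\kappa\xi\,\bar P(h^8)^{1/4}.
\]
\end{lemma}

The set $I$ does not depend on the samples. We apply the lemma to $(X_j)_{j\in I}$ with failure probability $\delta/2$ and $\xi=\xi_0\eps$, where $\xi_0\le1$ is a small absolute constant fixed in Claim~\ref{claim:stable}. This is possible when $C_0$ is large enough. \emph{For the rest of the section we assume that its conclusion holds.} Since the conclusion is uniform, $A$, $c$ and $h$ may depend on the data.

We first analyze the algorithm as if all convex programs and expectations were computed exactly. The proof of Theorem~\ref{thm:main} removes this assumption.

\subsection{A Coarse Estimate}

The first procedure is a filter whose test matrices are recomputed from the current weighted mean. The threshold $K$ is an absolute constant chosen in the proof.

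\begin{algorithm}[H]
\caption{$\coarse(X_1,\dots,X_m)$}
\KwIn{Count vectors $X_1,\dots,X_m$.}
\KwOut{A point $c\in\cS$.}
$v_j\gets1$ for all $j\in[m]$\;
\While{true}{
$V\gets\sum_jv_j$ and $c\gets\frac1V\sum_jv_jX_j$\;
find $M\in\cM_c$ maximizing $S=\frac1V\sum_jv_j|X_j-c|_M^2$\;
\If{$S\le K$}{\Return $c$\;}
$s\gets\max\{|X_j-c|_M^2:v_j>0\}$\;
$v_j\gets v_j\big(1-|X_j-c|_M^2/s\big)$ for all $j\in[m]$\;
}
\end{algorithm}

\begin{lemma}\label{lem:coarse}
There is an absolute constant $R$ such that $\coarse$ stops within $m$ rounds, and its output satisfies $\|c-\mu\|_c\le R$ and $R^{-1}\|x\|_\mu\le\|x\|_c\le R\|x\|_\mu$ for all $x$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:coarse}]
We use the following claim, proved in Appendix~\ref{sec:missing}.

\begin{claim}\label{claim:stable}
If $\xi_0$ is small enough, there is a set $H\subseteq I$ with $|H|\ge0.503m$ such that $\sum_{j\in H}|X_j-\mu|_M^2\le Cm$ for all $M\in\cM_\mu$.
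\end{claim}

Let $B=[m]\setminus H$, and write $v(H)$ and $v(B)$ for the total weights of the two sets. We show that the inequality
\begin{equation}\label{eq:invariant}
v(H)-v(B)\ge0.006m,
\end{equation}
which holds initially, is preserved. Consider a round that starts with~\eqref{eq:invariant}. Then $\beta\coloneqq v(B)/V\le0.497$. Let $c_H$ be the weighted mean of the points in $H$.

\paragraph{The test matrices are not too large.}
Since $v(H)\ge0.006m$, Claim~\ref{claim:stable} shows that, for all $M\in\cM_\mu$,
\begin{equation}\label{eq:goodvar}
|c_H-\mu|_M^2+\frac1{v(H)}\sum_{j\in H}v_j|X_j-c_H|_M^2=\frac1{v(H)}\sum_{j\in H}v_j|X_j-\mu|_M^2\le C.
\end{equation}
In particular $\|c_H-\mu\|_\mu\le C$. Count vectors are nonnegative, so $c\ge c_H/2$ entrywise. Together with Lemma~\ref{lem:compare}, this gives
\begin{equation}\label{eq:inclusions}
\cM_c\subseteq2\cM_{c_H}\subseteq C\cM_\mu\qquad\text{and}\qquad\cM_\mu\subseteq C\cM_{c_H}.
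\end{equation}

\paragraph{The update preserves the inequality.}
Write $S=S_H+S_B$, according to whether $j\in H$ or $j\in B$. By~\eqref{eq:goodvar} and~\eqref{eq:inclusions},
\[
S_H\le C_1+(1-\beta)|c_H-c|_M^2
\]
for an absolute constant $C_1$ that does not depend on $K$. Also $(1-\beta)(c_H-c)=-\frac1V\sum_{j\in B}v_j(X_j-c)$, so Cauchy--Schwarz gives $(1-\beta)^2|c_H-c|_M^2\le\beta S_B$. Hence $S_H\le C_1+0.99S_B$. If $S_H>S_B$, it follows that $S\le200C_1$.

Set $K=200C_1$. Then $S_H\le S_B$ whenever the weights are updated. The update removes weight $VS_H/s$ from $H$ and weight $VS_B/s$ from $B$, so it preserves~\eqref{eq:invariant}. It also sets a positive weight to zero. Thus there are at most $m$ rounds.

\paragraph{Approximation guarantee.}
In the last round, Jensen's inequality gives $(1-\beta)|c_H-c|_M^2\le K$ for every $M\in\cM_c$. Thus $\|c_H-c\|_c\le\sqrt{2K}$, and $\cM_{c_H}\subseteq C\cM_c$ by Lemma~\ref{lem:compare}. With~\eqref{eq:inclusions}, this shows that $\|\cdot\|_c$ and $\|\cdot\|_\mu$ agree up to a constant factor. Finally, $\|c-\mu\|_c\le\|c-c_H\|_c+C\|c_H-\mu\|_\mu\le C$.
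\end{proof}

\subsection{Refining the Estimate}

Fix the output $c$ of $\coarse$, and let $\cB=\{\nu\in\cS:\|\nu-c\|_c\le R\}$. This convex set is known to the algorithm and contains $\mu$. Throughout, $y$ stands for the function $x\mapsto x-c$, and
\[
w_A=\exp(-|y|_A^2).
\]
The next procedure compares the data with the model $P_\nu$, and reduces the weight in the directions where the data have excess second moment. It then corrects $\nu$ by the difference of the two weighted first moments. The parameter $\lambda\in(0,1]$ is a small absolute constant chosen in the proof.

\begin{algorithm}[H]
\caption{$\refine(\nu)$}
\KwIn{The empirical distribution $Q$, the center $c$, and an estimate $\nu\in\cB$.}
\KwOut{A new estimate in $\cB$.}
$T\gets k^4m$ and $A_0\gets0$\;
\For{$t=0,1,\dots,T-1$}{
find $M_t\in\cM_c$ maximizing $\gamma_t=(Q-P_\nu)\big(w_{A_t}|y|_{M_t}^2\big)$\;
$A_{t+1}\gets A_t+(\lambda/T)M_t$\;
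}
$A\gets A_t$ for an index $t<T$ that minimizes $\gamma_t$\;
$\tilde\nu\gets\nu+(Q-P_\nu)(w_A\,y)$\;
\Return a point of $\cB$ closest to $\tilde\nu$ in $\|\cdot\|_c$\;
\end{algorithm}

The objective $\gamma_t$ is linear in $M_t$, so each step of the loop is a semidefinite program.

\begin{lemma}\label{lem:refine}
For a suitable absolute constant $\lambda$, and every $\nu\in\cB$,
\[
\|\refine(\nu)-\mu\|_c\le\tfrac12\|\nu-\mu\|_c+O(\eps).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:refine}]
In this proof the constants $C$ do not depend on $\lambda$. By convexity, every $A_t$ lies in $\lambda\cM_c\subseteq\cM_c$. Fix $f\in\cF_c$ and let $u=\ip fy$. Put
\[
D=Q-P_\mu\qquad\text{and}\qquad\rho=\eps+\|\nu-\mu\|_c .
\]
The following claim, proved in Appendix~\ref{sec:missing}, says that the weighted moments depend smoothly on the model.

\begin{claim}\label{claim:smooth}
Let $A\in\lambda\cM_c$, and let $\psi$ be one of the functions $w_A$, $w_Au$, $w_Au^2$ and $(1-w_A)u/\lambda$. Then
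\[
|(P_\nu-P_\mu)(\psi)|\le C\|\nu-\mu\|_c\qquad\text{and}\qquad|(\bar P-P_\mu)(\psi)|\le C\eps .
\]
\end{claim}

\paragraph{The discrepancy $D$ is small and almost positive.}
We show that, for all $A\in\lambda\cM_c$ and $a\in\real$,
\begin{equation}\label{eq:positive}
|D(w_A)|\le C\eps\qquad\text{and}\qquad D\big(w_A(a+u)^2\big)\ge-C\eps(1+a^2).
\end{equation}
By~\eqref{eq:hetero} and Lemma~\ref{lem:coarse}, the points $\mu$ and $\mu^{(j)}$, $j\in I$, are within distance $C$ of $c$ in $\|\cdot\|_c$. Lemma~\ref{lem:moments} then bounds $\bar P(|y|_A^2)$, $\bar P(u^8)$ and $P_\mu(u^2)$ by $C$. Let $\phi=w_A(a+u)^2$. Lemma~\ref{lem:uniform} and the second part of Claim~\ref{claim:smooth} give
\[
|(\hat P-P_\mu)(w_A)|\le C\eps\qquad\text{and}\qquad\hat P(\phi)\ge P_\mu(\phi)-C\eps(1+a^2).
\]
Now $Q=(1-\eps')\hat P+\eps'Q'$ for some $\eps'\le1.01\eps$ and some probability distribution $Q'$. Since $0\le w_A\le1$, the first part of~\eqref{eq:positive} follows. Since $\phi\ge0$, we have $Q(\phi)\ge(1-\eps')\hat P(\phi)$. Together with $P_\mu(\phi)\le C(1+a^2)$, this gives the second part. This is the step that relies on the adversary being unable to delete good batches.

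\paragraph{The loop removes the excess second moment.}
Let $\Phi_t=(Q-P_\nu)(w_{A_t})$. Then $\Phi_0=0$, and $|\Phi_T|\le C\rho$ by~\eqref{eq:positive} and Claim~\ref{claim:smooth}. We have $w_{A_{t+1}}=w_{A_t}e^{-z}$, where $z=(\lambda/T)|y|_{M_t}^2$. On $\cS$ we have $|y|_{M_t}\le\|y\|_1\le2k$, so $0\le z\le4k^2\lambda/T$. Since $0\le z-(1-e^{-z})\le z^2/2$,
\[
\frac\lambda T\gamma_t=(Q-P_\nu)(w_{A_t}z)\le\Phi_t-\Phi_{t+1}+\frac{8k^4\lambda^2}{T^2}.
\]
Summing over $t$ gives $\lambda\min_t\gamma_t\le C\rho+8/m\le C\rho$, because $1/m\le\eps$. So the matrix $A$ selected by the algorithm satisfies
\begin{equation}\label{eq:stationary}
(Q-P_\nu)\big(w_A|y|_M^2\big)\le C\rho/\lambda\qquad\text{for all }M\in\cM_c .
\end{equation}
Taking $M=ff^\top$ and applying Claim~\ref{claim:smooth}, we obtain $D(w_Au^2)\le C\rho/\lambda$.

\paragraph{Approximation guarantee.}
Let $a\ge1$. Apply~\eqref{eq:positive} with $a$ and with $-a$, and expand the square. This yields
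\[
2a\,|D(w_Au)|\le a^2D(w_A)+D(w_Au^2)+C\eps(1+a^2)\le C(\eps a^2+\rho/\lambda).
\]
With $a=\lambda^{-2}$ we get $|D(w_Au)|\le C(\eps/\lambda^2+\lambda\rho)$. Since $\ip f{\nu-\mu}=(P_\nu-P_\mu)(u)$,
\[
\ip f{\tilde\nu-\mu}=(P_\nu-P_\mu)(u)+(Q-P_\nu)(w_Au)=D(w_Au)+(P_\nu-P_\mu)\big((1-w_A)u\big).
\]
By Claim~\ref{claim:smooth}, the last term is at most $C\lambda\|\nu-\mu\|_c$ in absolute value. As $f\in\cF_c$ was arbitrary,
\begin{equation}\label{eq:contract}
\|\tilde\nu-\mu\|_c\le C_2\big(\lambda\|\nu-\mu\|_c+\eps/\lambda^2\big)
\end{equation}
for an absolute constant $C_2\ge1$. Since $\mu\in\cB$, the returned point is within $\|\tilde\nu-\mu\|_c$ of $\tilde\nu$, and hence within $2\|\tilde\nu-\mu\|_c$ of $\mu$. The lemma follows with $\lambda=1/(4C_2)$.
\end{proof}

The main theorem follows by iterating Lemma~\ref{lem:refine}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run $\coarse$ to obtain $c$. Starting from $\nu=c$, apply $\refine$ a total of $\lceil\log_2m\rceil$ times. Call the result $\hat\mu$, and output $\hat p=\hat\mu/k$. By Lemmas~\ref{lem:coarse} and~\ref{lem:refine},
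\begin{equation}\label{eq:final}
\|\hat\mu-\mu\|_\mu\le R\|\hat\mu-\mu\|_c\le R\big(R/m+O(\eps)\big)\le C\eps .
\end{equation}
Let $f$ be nonconstant, and put $L=\sqrt{k\Var_{\bar p}(f)}+\osc(f)/b$. Then $(f-\bar p(f))/L\in\cF_\mu$. The entries of $\hat\mu-\mu$ sum to zero, so~\eqref{eq:final} gives $k|\hat p(f)-\bar p(f)|\le C\eps L$. Using $1/b\le1+4k\eta/\sqrt\eps$ and then~\eqref{eq:switch}, we conclude that
\[
|\hat p(f)-\bar p(f)|\le C\cE_{\bar p}(f)\le 2C\cE_p(f).
\]

\paragraph{Implementation.}
The procedure $\refine$ needs the matrices $P_\nu(w_{A_t}yy^\top)$ and the vector $P_\nu(w_Ay)$. Their entries are expectations of quantities bounded by $k^2$. We estimate each entry to within $1/(mn^2)$ using fresh batches simulated from $P_\nu$. By Hoeffding's inequality and a union bound, $\poly(n,k,m)$ simulations make all the estimates this accurate with probability at least $1-\delta/2$. Here we use $\ln(1/\delta)\le m$. Matrices in $\cM_c$ have entries in $[-1,1]$, and $\|\cdot\|_c\le\|\cdot\|_1$. So each semidefinite objective is accurate to $1/m$ on all of $\cM_c$, and $\tilde\nu$ is accurate to $1/m$ in $\|\cdot\|_c$.

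By duality, $\|x\|_c=\min_z\big(b\|x-\operatorname{diag}(c)^{1/2}z\|_1+\|z\|_2\big)$, so the projection onto $\cB$ is a second-order cone program. For this program and for the semidefinite programs, the ellipsoid method~\cite{GLS88} finds a feasible point with value within $1/m$ of optimal in polynomial time. These approximations replace $K$ by $K+1$ in the last step of the proof of Lemma~\ref{lem:coarse}. They add $O(1/m)=O(\eps)$ to~\eqref{eq:stationary}, to~\eqref{eq:contract} and to the projection error. Thus only the constants change. The algorithm solves $O(k^4m\log m)$ convex programs, and its total failure probability is at most $\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:losses}]
For (a) and (c), apply Theorem~\ref{thm:main} to indicator functions and recall that $\Delta(\bar p,p)\le\eta$. For (b), let $f(i)=(\hat p_i-p_i)/(\hat p_i+p_i)\in[-1,1]$, with $0/0=0$, and let
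\[
\Lambda=\hat p(f)-p(f)=\sum_i\frac{(\hat p_i-p_i)^2}{\hat p_i+p_i}.
\]
Then $\Var_p(f)\le p(f^2)\le\Lambda$, so $\Lambda\le C(\eps\sqrt{\Lambda/k}+\eps/k+\eta)$. Hence $\Lambda=O(\eta+\eps/k)$. Finally, $\sum_i(\sqrt{\hat p_i}-\sqrt{p_i})^2\le\Lambda$.
\end{proof}

\section{Learning the Whole Tensor}\label{sec:law}

We now pass from single samples to batches. The following lemma, proved in Appendix~\ref{sec:tensor}, shows that variance-sensitive bounds on additive statistics control every event in a product space.

\begin{lemma}\label{lem:tensor}
Let $\pi_1,\dots,\pi_k$ and $\pi_1',\dots,\pi_k'$ be distributions on a finite set. Suppose that, for all functions $h_1,\dots,h_k$ with values in $[0,1]$,
\[
\Big|\sum_{t=1}^k(\pi_t'-\pi_t)(h_t)\Big|\le\alpha\bigg(1+\Big(\sum_{t=1}^k\Var_{\pi_t}(h_t)\Big)^{1/2}\bigg).
\]
Then $\Delta(\pi_1\otimes\dots\otimes\pi_k,\ \pi_1'\otimes\dots\otimes\pi_k')\le2\alpha$.
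\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:tensor}]
Let $h_1,\dots,h_k$ take values in $[0,1]$. By Theorem~\ref{thm:main}, \eqref{eq:switch} and Cauchy--Schwarz,
\[
\sum_t|(\hat p-\bar p)(h_t)|\le C\sum_t\cE_{\bar p}(h_t)\le C\eps\Big(\sum_t\Var_{\bar p}(h_t)\Big)^{1/2}+C(\eps+k\sqrt\eps\,\eta).
\]
Now apply Lemma~\ref{lem:tensor} with $\pi_t=\bar p$ and $\pi_t'=\hat p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:product}]
Regard a point $(x_1,\dots,x_k)\in[\ell]^k$ as the batch $(1,x_1),\dots,(k,x_k)$ over the domain $[k]\times[\ell]$, which has size $n=k\ell$. Redefine $\cS$ as the set of vectors $\nu$ such that each block $\nu_{t,\cdot}$ is a distribution. Let $P_\nu$ be the law of the count vector when the $x_t$ are drawn independently from these distributions. Let $\mu$ list the marginals $\pi_1,\dots,\pi_k$ of $\pi$. Run the algorithm of Section~\ref{sec:alg} with $b=1$ and these definitions. Here $I=G$ and $\bar P=P_\mu$.

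As before, $\cS$ is a polytope of nonnegative vectors with entry sum $k$ that contains all the count vectors, and $P_\nu$ has mean $\nu$ and can be simulated. Beyond these facts, the analysis uses the form of $P_\nu$ in only two places. The first is Lemma~\ref{lem:moments}, whose proof requires only that the draws be independent. The second is Claim~\ref{claim:smooth}, whose second part is now trivial. In the proof of its first part, each block of $\theta$ sums to zero, so formula~\eqref{eq:first} becomes
\[
F'(s)=\sum_{t,i}\theta_{t,i}\,\E\big[\psi(Z_t+e_{(t,i)})-\psi(Z_t)\big],
\]
where $Z_t$ is the count vector with draw $t$ omitted. Each term is bounded exactly as before.

Hence~\eqref{eq:final} holds. Let $\hat\pi_t$ be the $t$th block of $\hat\mu$, and let $\hat\pi$ be the product of these blocks. Given $h_1,\dots,h_k$ with values in $[0,1]$, put $f(t,i)=h_t(i)-\pi_t(h_t)$ and $L=1+(\sum_t\Var_{\pi_t}(h_t))^{1/2}$. Then $f/L\in\cF_\mu$, so
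\[
\Big|\sum_t(\hat\pi_t-\pi_t)(h_t)\Big|=|\ip f{\hat\mu-\mu}|\le C\eps L.
\]
Lemma~\ref{lem:tensor} completes the proof.
\end{proof}

\clearpage
\appendix

\section{Technical Lemmas}\label{sec:technical}

The first lemma shows that nearby points define comparable norms.

\begin{lemma}\label{lem:compare}
Let $c,\nu\in\cS$ with $\|\nu-c\|_c\le r$. Then $\cM_c\subseteq(1+r)\cM_\nu$ and $\cM_\nu\subseteq(1+r)^2\cM_c$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Let $M\succeq0$ have diagonal entries at most $b^2\le1$, and let $s=\max\{1,(\sum_ic_iM_{ii})^{1/2}\}$. Then $M/s^2\in\cM_c$, so~\eqref{eq:lattice} gives
\[
\sum_i|\nu_i-c_i|M_{ii}\le\sum_i|\nu_i-c_i|\sqrt{M_{ii}}\le rs.
\]
If $M\in\cM_c$, then $s=1$ and $\sum_i\nu_iM_{ii}\le1+r$. If $M\in\cM_\nu$, then $s^2\le1+rs\le(1+r)s$, so $s\le1+r$.
\end{proof}

\begin{lemma}\label{lem:moments}
Let $c,\nu\in\cS$ with $\|\nu-c\|_c\le r$, and let $M\in\cM_c$. Let $Z$ be the count vector of the independent draws that define $P_\nu$, with at most two fixed positions omitted. Then $\E|Z-c|_M^8\le C(1+r)^8$.
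\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
We have $\E Z\le\nu$ entrywise and $\|\E Z-\nu\|_1\le2$. By~\eqref{eq:lattice}, $|\E Z-c|_M\le2+r$. Write $Z=\sum_te_{x_t}$, and let $Y_t=M^{1/2}(e_{x_t}-\E e_{x_t})$. These vectors are independent and centered, and $\|Y_t\|_2\le2$. By Lemma~\ref{lem:compare}, $\sum_t\E\|Y_t\|_2^2\le\sum_i\nu_iM_{ii}\le1+r$. Expand
\[
\E|Z-\E Z|_M^8=\sum_{t_1,\dots,t_8}\E\big[\ip{Y_{t_1}}{Y_{t_2}}\cdots\ip{Y_{t_7}}{Y_{t_8}}\big].
\]
A term vanishes if some index occurs exactly once. Group the other terms by the partition of the eight positions into classes of equal indices. Such a partition has at most four classes, of sizes $a_1,a_2,\ldots\ge2$. It contributes at most $\prod_l\sum_t\E\|Y_t\|_2^{a_l}\le2^8(1+r)^4$. The number of partitions is an absolute constant, and the lemma follows.
\end{proof}

For Lemma~\ref{lem:uniform} we use three standard facts about independent, not necessarily identically distributed, random variables $X_1,\dots,X_N$. Below, $\|\cdot\|_s$ is the norm of $L^s(\bar P)$, and the $\sigma_j$ are independent uniform signs.
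\begin{enumerate}[(F1)]
\item \emph{Bernstein's inequality}~\cite[Theorem 2.10]{BLM13}. For a fixed function $\phi$, with probability at least $1-2e^{-t}$ we have $|(\hat P-\bar P)(\phi)|\le\|\phi\|_2\sqrt{2t/N}+\|\phi\|_\infty t/N$.
\item \emph{Symmetrization and contraction}~\cite[Section 11.3]{BLM13}. For a class of functions $g$, we have $\E\sup_g\sum_j\big(|g(X_j)|-\E|g(X_j)|\big)\le2\,\E\sup_g\sum_j\sigma_jg(X_j)$.
\item \emph{Self-bounding functions}~\cite[Theorem 6.12]{BLM13}. Let $Z=\sup_\phi\sum_j\phi(X_j)$, where $\phi$ ranges over a class of functions with values in $[0,1]$. Then $Z$ is self-bounding, and so $\ln\E e^Z\le(e-1)\E Z$. Hence $Z\le2\E Z+t$ with probability at least $1-e^{-t}$.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:uniform}]
Although $A$ has about $n^2$ parameters, $w$ is an average of cosines of affine functions, and we apply chaining to those. Regard affine functions as functions on the support of $\bar P$. They form a space of dimension $d\le n+1\le N$. Let $\tau=\xi^{-1/2}$, and for affine $g$ and $h$ put
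\[
F_{g,h}=\cos(g)\min(h^2,\tau).
\]
We first show that, with probability at least $1-\delta$,
\begin{equation}\label{eq:ridge}
|(\hat P-\bar P)(F_{g,h})|\le C\xi(1+\|g\|_2)\qquad\text{for all affine $g$ and $h$ with }\|h\|_8\le1.
\end{equation}

\paragraph{Small functions.}
Let $Z=\sup_g\sum_j\min(1,|g(X_j)|)$, where $g$ ranges over affine functions with $\|g\|_2\le\xi^2$. Expanding $g$ in a basis that is orthonormal in $L^2(\bar P)$ gives $\E\sup_g\sum_j\sigma_jg(X_j)\le\xi^2\sqrt{dN}$. By (F2), $\E Z\le N\xi^2+2\xi^2\sqrt{dN}\le3N\xi^2$. Apply (F3) with $t=\ln(2/\delta)\le N\xi^2$. With probability at least $1-\delta/2$,
\begin{equation}\label{eq:small}
(\hat P+\bar P)\big(\min(1,|g|)\big)\le8\xi^2\qquad\text{for all affine $g$ with }\|g\|_2\le\xi^2 .
\end{equation}

\paragraph{Chaining.}
Give the pairs $(g,h)$ the norm $\max(\|g\|_2,\|h\|_8)$. For $r\in\{1,2,4,\dots\}$, let $\Theta_r$ be the set of pairs with $\|g\|_2\le r$ and $\|h\|_8\le1$. By the volume argument, for each $l\ge0$ the set $\Theta_r$ contains a $4^{-l}$-net of size at most $(3r4^l)^{2d}$. For two pairs in $\Theta_r$ at distance $\zeta$, we have the pointwise bound
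\[
|F_{g,h}-F_{g',h'}|\le h^2\min(2,|g-g'|)+|h-h'|\,(|h|+|h'|).
\]
Since $\min(2,|z|)^4\le4z^2$, H\"older's inequality gives $\|F_{g,h}-F_{g',h'}\|_2\le\sqrt{2\zeta}+2\zeta$.

Given $(g,h)\in\Theta_r$, let $(g_l,h_l)$ be a nearest point of the $l$th net. Put $F_l=F_{g_l,h_l}$ and $F_{-1}=0$. Then $\|F_l-F_{l-1}\|_2\le C2^{-l}$ and $\|F_l-F_{l-1}\|_\infty\le2\tau$ for all $l\ge0$. There are at most $(3r4^l)^{4d}$ possible increments at level $l$. Apply (F1) to each of them with
\[
t=C(1+l+\log_2r)(n+\ln(1/\delta))\le Cr(l+1)N\xi^2 .
\]
If the constant is large enough, the failure probabilities sum to at most $\delta/2$ over all increments, all $l$ and all $r$. Let $l_0=\lceil\log_2(1/\xi)\rceil$. Outside the failure event,
\[
|(\hat P-\bar P)(F_{l_0})|\le C\sum_{l=0}^{l_0}\Big(2^{-l}\xi\sqrt{r(l+1)}+\tau r(l+1)\xi^2\Big)\le Cr\xi,
\]
because $\tau\xi(l_0+1)^2=\sqrt\xi\,(l_0+1)^2\le C$.

The map $z\mapsto\min(z^2,\tau)$ is $2\sqrt\tau$-Lipschitz with values in $[0,\tau]$, and $\tau\ge1$. Therefore
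\[
|F_{g,h}-F_{l_0}|\le2\tau\min(1,|g-g_{l_0}|)+2\tau\min(1,|h-h_{l_0}|).
\]
Both $g-g_{l_0}$ and $h-h_{l_0}$ have $L^2$ norm at most $4^{-l_0}\le\xi^2$. By~\eqref{eq:small}, $|(\hat P-\bar P)(F_{g,h}-F_{l_0})|\le32\tau\xi^2\le32\xi$. Choosing the smallest admissible $r$ proves~\eqref{eq:ridge}.

\paragraph{From cosines to weights.}
Let $z\sim N(0,2A)$ and $g_z(x)=\ip z{x-c}$. Then $w=\E_z\cos(g_z)$ and $\E_z\|g_z\|_2\le(2\bar P(|x-c|_A^2))^{1/2}$. Averaging~\eqref{eq:ridge} over $z$ gives
\[
\big|(\hat P-\bar P)\big(w\min(h^2,\tau)\big)\big|\le C\kappa\xi\qquad\text{whenever }\|h\|_8\le1 .
\]
The choice $h=1$ proves the first assertion. For the second, by homogeneity we may assume that $\|h\|_8=1$. We have $0\le w\le1$ and $0\le h^2-\min(h^2,\tau)\le h^6/\tau^2=\xi h^6$. Hence
\[
\hat P(wh^2)\ge\hat P\big(w\min(h^2,\tau)\big)\ge\bar P\big(w\min(h^2,\tau)\big)-C\kappa\xi\ge\bar P(wh^2)-\xi-C\kappa\xi .\qedhere
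\]
\end{proof}

\section{Tensorization of the Total Variation Distance}\label{sec:tensor}

\begin{proof}[Proof of Lemma~\ref{lem:tensor}]
Fix an event $E$ in the product space. For $s\in[0,1]$, let $x_1,\dots,x_k$ be independent, with $x_t$ drawn from $\pi_t^s=(1-s)\pi_t+s\pi_t'$. Let $F(s)$ be the probability of $E$. Let $h_t(i)\in[0,1]$ be the probability of $E$ when $x_t$ is set to $i$ and the other coordinates are drawn as before. The product rule gives
\[
F'(s)=\sum_t(\pi_t'-\pi_t)(h_t).
\]
The variables $h_t(x_t)-F(s)$ are the projections of $\mathbf 1_E-F(s)$ onto mutually orthogonal subspaces. So $\sum_t\Var_{\pi_t^s}(h_t)\le\Var(\mathbf 1_E)\le1/4$. Since $\pi_t^s\ge(1-s)\pi_t$, we also have $\Var_{\pi_t}(h_t)\le\Var_{\pi_t^s}(h_t)/(1-s)$ for $s<1$. The hypothesis now yields
\[
|F(1)-F(0)|\le\int_0^1\alpha\Big(1+\frac1{2\sqrt{1-s}}\Big)\,ds=2\alpha .\qedhere
\]
\end{proof}

\section{Missing Proofs from Section~\ref{sec:alg}}\label{sec:missing}

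\subsection{Proof of Claim~\ref{claim:stable}}

\begin{proof}[Proof of Claim~\ref{claim:stable}]
Let $M\in\cM_\mu$ and $t\ge1$. By~\eqref{eq:hetero} and Lemma~\ref{lem:moments}, $\bar P(|x-\mu|_M^2)\le C$. Apply the conclusion of Lemma~\ref{lem:uniform} to $w=\exp(-|x-\mu|_M^2/t)$. Since $1-w\le|x-\mu|_M^2/t$, we get
\[
(1-e^{-1})\,\hat P\big(|x-\mu|_M^2>t\big)\le\hat P(1-w)\le\bar P(1-w)+C\xi_0\le C/t+C\xi_0 .
\]
Fix absolute constants $t$ and $\xi_0$ that make the right side at most $0.0005$. Then, for every $M\in\cM_\mu$, at most $0.001m$ indices $j\in I$ have $|X_j-\mu|_M^2>t$.

Let $U=\{v\in[0,1]^I:\sum_j(1-v_j)\le0.001m\}$. We have shown that
\[
\max_{M\in\cM_\mu}\ \min_{v\in U}\ \sum_{j\in I}v_j|X_j-\mu|_M^2\le tm .
\]
The objective is bilinear, and both sets are compact and convex. By the minimax theorem, a single $v\in U$ satisfies the bound for all $M$. Let $H=\{j\in I:v_j\ge1/2\}$. Then $|H|\ge|I|-0.002m\ge0.503m$, and $\sum_{j\in H}|X_j-\mu|_M^2\le2tm$ for all $M\in\cM_\mu$.
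\end{proof}

\subsection{Proof of Claim~\ref{claim:smooth}}

\begin{proof}[Proof of Claim~\ref{claim:smooth}]
Let $M=(A/\lambda+ff^\top)/2\in\cM_c$, and let $d_i=|e_i|_M=\sqrt{M_{ii}}\le1$.

\paragraph{Derivatives of $\psi$.}
For all vectors $z$ and $z'$, we have $|z^\top Az'|\le2\lambda|z|_M|z'|_M$ and $|\ip fz|\le\sqrt2\,|z|_M$. Therefore $|u|\le\sqrt2\,|y|_M$, $|\partial_iu|\le\sqrt2\,d_i$, and
\[
0\le1-w_A\le2\lambda|y|_M^2,\qquad
|\partial_iw_A|\le4\lambda|y|_M\,d_i,\qquad
|\partial_i\partial_lw_A|\le\lambda(4+16|y|_M^2)\,d_id_l .
\]
By the product rule, each of the four functions $\psi$ satisfies
\begin{equation}\label{eq:derivs}
|\partial_i\psi|\le C(1+|y|_M)^4d_i\qquad\text{and}\qquad|\partial_i\partial_l\psi|\le C(1+|y|_M)^4d_id_l
\end{equation}
on all of $\real^n$, with $C$ independent of $\lambda$.

\paragraph{Derivatives of the expectation.}
Let $\nu'$ be either a point of $\cB$ or one of the points $\mu^{(j)}$, $j\in I$. Put $\theta=\nu'-\mu$ and $F(s)=P_{\mu+s\theta}(\psi)$ for $s\in[0,1]$. By~\eqref{eq:hetero} and Lemma~\ref{lem:coarse}, $\|\mu+s\theta-c\|_c\le C$. Let $Z$ and $Z'$ be the count vectors of $k-1$ and $k-2$ draws from $(\mu+s\theta)/k$. The function $F$ is a polynomial in $s$. Differentiating it and using $\sum_i\theta_i=0$, we obtain
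\begin{align}
F'(s)&=\sum_i\theta_i\,\E\big[\psi(Z+e_i)-\psi(Z)\big],\label{eq:first}\\
F''(s)&=\frac{k-1}k\sum_{i,l}\theta_i\theta_l\,\E\big[\psi(Z'+e_i+e_l)-\psi(Z'+e_i)-\psi(Z'+e_l)+\psi(Z')\big],\label{eq:second}
\end{align}
where $F''=0$ if $k=1$. The bracket in~\eqref{eq:first} equals $\int_0^1\partial_i\psi(Z+ae_i)\,da$. The bracket in~\eqref{eq:second} equals $\int_0^1\!\int_0^1\partial_i\partial_l\psi(Z'+ae_i+a'e_l)\,da\,da'$. These shifts change $|y|_M$ by at most $2$. By~\eqref{eq:derivs} and Lemma~\ref{lem:moments}, the two expectations are at most $Cd_i$ and $Cd_id_l$ in absolute value. By~\eqref{eq:lattice}, $\sum_i|\theta_i|d_i\le\|\theta\|_c$. Hence
\[
|F'(s)|\le C\|\theta\|_c\qquad\text{and}\qquad|F''(s)|\le C\|\theta\|_c^2 .
\]
The first of these bounds, with $\nu'=\nu$, proves the first part of the claim.

\paragraph{Averaging over the good sources.}
At $s=0$, the law of $Z$ does not depend on $\nu'$. So $F'(0)=L(\theta)$ for a fixed linear functional $L$, which satisfies $|L(z)|\le C\|z\|_c$ for all $z$. Taylor's theorem gives
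\[
\big|(P_{\mu^{(j)}}-P_\mu)(\psi)-L(\mu^{(j)}-\mu)\big|\le C\|\mu^{(j)}-\mu\|_c^2 .
\]
We average over $j\in I$, and use $\|\cdot\|_c\le R\|\cdot\|_\mu$ and~\eqref{eq:hetero}. This gives
\[
|(\bar P-P_\mu)(\psi)|\le C\Big\|\frac1{|I|}\sum_{j\in I}(\mu^{(j)}-\mu)\Big\|_c+\frac C{|I|}\sum_{j\in I}\|\mu^{(j)}-\mu\|_c^2\le C\eps .\qedhere
\]
\end{proof}

\end{document}
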